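# Error bounds for the robust Lasso beyond square-root sparsity in fixed design linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a fixed design with bounded entries that satisfies the compatibility condition, the Lasso with a robust convex loss is known to obey the classical error bounds, with Huber's ratio in place of the error variance, when the sparsity $s$ satisfies $s^2\log p=o(n)$. We study larger sparsity, for i.i.d. symmetric errors that have a density component near zero and need not have moments. We show that one test on the residual signs, imposed as a constraint, restores these bounds on every such design when $s\log p\log^3n=o(n)$. A one-step correction then reproduces, to first order, the classical Lasso run on errors whose variance is Huber's ratio. For nearly isometric designs and $s\le p^{1-c}$, this yields the exact first-order minimax error over Huber's contamination neighbourhood. The sparsity range is optimal up to logarithmic factors. Our estimator is not known to be computable in polynomial time, and we give a reason. Under the bipartite planted clique conjecture, with $s=n^\zeta$, $1/2<\zeta<1$, $p=n^2$ and design entries of order at most $\sqrt{\log n}$, every polynomial-time estimator loses a factor $n^{\zeta-1/2-o(1)}$ in worst-case prediction error.

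**MSC 2020 subject classifications:** Primary 62F35; secondary 62J07, 62C20, 68Q17.

**Keywords and phrases:** Robust Lasso, fixed design, compatibility condition, minimaxity, planted clique.

## Contents

1. Introduction
2. Literature review and motivation
3. Error bounds for the balanced Lasso
4. Reduction to the classical Lasso
5. Minimaxity and limits of the bounds
6. Discussion

Appendices A–C: Proofs and technical arguments

## 1. Introduction

Huber [14] measured the accuracy of an M-estimator with score $\psi$ by the ratio $V=\mathbb E[\psi(\epsilon)^2]/\mathbb E[\psi'(\epsilon)]^2$. Hannay and Deléamont [13] found the same ratio in the error bounds of the convex loss Lasso. They sought a theory in which a robust loss enjoys the guarantee of the classical Lasso [24] on fixed designs, with $V$ in place of the variance, and they asked how sharp their bounds are.

Their theory needs the number $s_0$ of nonzero coefficients to be small compared with $\sqrt{n/\log p}$. The classical prediction bound has no such restriction. For their estimator the restriction is real: past this point, a sparse signal can be concentrated on so few observations that it resembles a handful of outliers. One might therefore take it to be the statistical price of robustness. We show that it is not, and we give evidence that it is a computational price.

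We consider fixed designs with entries bounded by $K$ and compatibility constant $\phi_0$. The errors are i.i.d. and symmetric, with a density component near zero. We prove three things.

1. A constrained version of the convex loss Lasso satisfies the bounds of [13] on every such design, provided $K^2(s_0/\phi_0^2)\log p\log^3n=o(n)$ (Theorem 3.1). No estimator can do so on the Hadamard design once $s_0$ exceeds a multiple of $n/\log n$ (Proposition 5.1).
2. In the same range, the responses can be replaced by pseudo-responses that behave like a linear model with bounded errors of variance $V$ (Theorem 4.1). For nearly isometric designs and $s_0\le p^{1-c}$, this determines the minimax error under contamination, including its constant (Theorem 5.1).
3. If the bipartite planted clique conjecture holds, no polynomial-time estimator attains the prediction bound at sparsity $n^\zeta$, for any $\zeta\in(1/2,1)$ (Theorem 5.2). The hard designs have $p=n^2$, $K=2\sqrt{\log n}$ and constant $\phi_0$.

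Section 2 reviews earlier work and exhibits the obstruction. Section 3 introduces the estimator and its bounds, and Section 4 relates it to the classical Lasso. Section 5 treats optimality, and Section 6 lists what remains open. The proofs are in the appendices.

## 2. Literature review and motivation

We work with the model
$$Y=X\beta^0+\epsilon,$$
where $X\in\mathbb R^{n\times p}$ is nonrandom, with rows $x_i^T$ and columns $X^{(j)}$. We write $\langle u,v\rangle_n=u^Tv/n$, $\|u\|_n^2=\langle u,u\rangle_n$ and $u^\pm=\max(\pm u,0)$.

### 2.1. Classical Lasso

Let $S_0$ be a set of size $s_0\ge1$ that contains the support of $\beta^0$. The *compatibility condition* [6] asks that
$$\|\theta_{S_0}\|_1\le\sqrt{s_*}\,\|X\theta\|_n\quad\text{whenever}\quad\|\theta_{S_0^c}\|_1\le3\|\theta_{S_0}\|_1,\qquad s_*:=s_0/\phi_0^2.\tag{2.1}$$
We call the set of such $\theta$ the *cone*. With normalized columns and Gaussian errors of variance $\sigma^2$, the Lasso has prediction error of order $\sigma^2s_*\log p/n$, whatever the size of $s_*$.

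### 2.2. Convex loss Lasso

For a convex loss $\rho$ with derivative $\psi$, the convex loss Lasso minimizes
$$Q(b)=\frac2n\sum_{i=1}^n\rho(Y_i-x_i^Tb)+\lambda\|b\|_1.\tag{2.2}$$
Theorem 3.2 of [13] bounds its errors by those of the classical Lasso, with $V$ replacing $\sigma^2$. It assumes bounded covariates and $s_*\sqrt{\log p/n}\to0$, and its probability estimate uses a Gaussian moment condition on $\psi(\epsilon)$. The sparsity restriction makes every fitted error small, so that the loss can be expanded. The general theory in [6, 25] uses it in the same way.

### 2.3. Other robust methods

Larger sparsity has been reached by assuming that $X\theta$ is spread over many rows. Examples are the restricted nonlinearity condition of [2] and the well-spread condition of [11]. Chen and d'Orsi [7] construct designs without spread on which recovery is impossible. Light-tailed random designs are well spread; see [20] for the Huber loss, and [16] for recent minimax rates under a Gaussian design.

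Bounded entries and (2.1) guarantee only that $X\theta$ occupies about $n/(K^2s_*)$ rows. The spread conditions are therefore automatic only in the square-root range. For Fourier-type designs, [15, 18] reach nearly linear sparsity when the coefficients have random signs, and [8] treats random outliers when the algorithm chooses the sample points.

Computational lower bounds are known for ill-conditioned designs [26], for contaminated covariates [4], and for corrupted responses that may depend on the covariates [9]. None of these features is present in our model.

### 2.4. The obstruction to existing bounds

The following example adapts the Dirac comb of [10].

**Example 2.1.** Let $n=p=2^k$. Index rows and columns by $\mathbb F_2^k$ and put $X_{ij}=(-1)^{\langle i,j\rangle}$. This is the Hadamard design, for which $X^TX=nI$ and $K=\phi_0=1$. Let $\beta^0=t\mathbf 1_G$, where $G$ is a subgroup of size $s_0$. Then $X\beta^0$ equals $ts_0$ on $n/s_0$ rows and vanishes elsewhere.

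Suppose $0\le\rho(u)\le L|u|$, and let $\hat b$ minimize $Q$. From $Q(\hat b)\le Q(0)$ we get $\lambda\|\hat b\|_1\le2L(t+\|\epsilon\|_1/n)$. If $\lambda s_0\ge4L$, it follows that
$$\|\hat b-\beta^0\|_1\ge\frac{s_0}2\big(t-\|\epsilon\|_1/n\big).$$
With the usual penalty, the error is thus unbounded in $t$ once $s_0$ exceeds a multiple of $\sqrt{n/\log p}$. This happens even for Gaussian errors.

A sharper analysis of (2.2) cannot remove the restriction. The estimator has to change.

## 3. Error bounds for the balanced Lasso

### 3.1. Set-up

**Assumption 3.1.** We have $\max_{i,j}|X_{ij}|\le K$ with $K\ge1$, and $\|X^{(j)}\|_n\le1$ for all $j$. Condition (2.1) holds.

**Assumption 3.2.** The errors are i.i.d. with a symmetric law $F$. For some fixed $\kappa>0$, $F$ dominates $\kappa$ times Lebesgue measure on $[-1,1]$.

**Assumption 3.3.** The score $\psi=\rho'$ is odd and bounded, $0\le\psi'\le1$, $\psi'(0)>0$, and $\psi'$ is Lipschitz. Also $\rho(0)=0$.

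**Assumption 3.4.** We have $n,p\to\infty$ and $s_*\le\bar s$, where $\bar s$ is chosen by the statistician and
$$\Lambda:=\frac{K^2\bar s\,\log p\,\log^3n}{n}\to0.$$

The choice $\bar s=n/(K^2\log p\log^4n)$ requires no knowledge of $s_0$ or $\phi_0$. Taking for $\theta$ a basis vector in (2.1) shows that $s_*\ge1$. Put
$$A=\mathbb E[\psi'(\epsilon_1)],\qquad B=\mathbb E[\psi(\epsilon_1)^2],\qquad V=B/A^2,\qquad r=\sqrt{s_*\log p/n}.$$
Both $A$ and $B$ are bounded away from zero. Constants $c,C$ depend only on $\kappa$, $\psi$ and other quantities declared fixed. The design, $\beta^0$ and $F$ may change with $n$, so all conclusions are uniform in them.

### 3.2. The estimator

Let $\eta=\Lambda^{1/4}$, $h=\sqrt\eta$ and
$$\mathcal A=\{X\theta:\ \|X\theta\|_n\le1,\ \|\theta\|_1\le4\sqrt{\bar s}\}.$$

**Definition 3.1.** A vector $b\in\mathbb R^p$ is *balanced* if there are signs $z_i\in\{-1,1\}$ such that $z_i(Y_i-x_i^Tb)\ge0$ for all $i$ and
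$$\sup_{\alpha\in\mathcal A}\ \frac1n\sum_{i=1}^nz_i\,\alpha_i|\alpha_i|\le\eta.\tag{3.1}$$
The *balanced Lasso* $\tilde\beta$ minimizes $Q$ over the balanced vectors. It is zero if there are none.

The balanced vectors form a finite union of closed polyhedra, so the minimum is attained.

Testing residual signs in all directions recalls regression depth [22]. The weights in (3.1) are what matters here. If $b$ makes a large error on a few rows, the residual signs there follow the sign of that error. The weights $\alpha_i|\alpha_i|$ give these rows their share of the squared error, however few they are.

### 3.3. Controlling the empirical process

The test is useful only if the truth passes it. A union bound over supports would bring back the square-root restriction. We use instead the chaining argument of Rudelson and Vershynin [23], which rests on Maurey's empirical method.

**Lemma 3.1.** *Let $w_1,\dots,w_n$ be independent and centred, with $|w_i|\le1$. Put*
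$$\Pi(w)=\sup_{\alpha\in\mathcal A,\ \tau\ge0}\Big|\frac1n\sum_{i=1}^nw_i\min(\alpha_i^+,\tau)^2\Big|.$$
*Under Assumptions 3.1 and 3.4, $\mathbb E\,\Pi(w)\le C\sqrt\Lambda$.*

The next lemma is the key step. The design may have many concentrated directions, but the error of a balanced vector cannot point along one of them. Write
$$D_i(u)=\rho(\epsilon_i+u)-\rho(\epsilon_i)-u\psi(\epsilon_i).$$

**Lemma 3.2.** *Let Assumptions 3.1–3.4 hold. With probability at least $1-C\eta$, the vector $\beta^0$ is balanced and the following is true. For every balanced $b$ such that $a=X(\beta^0-b)$ lies in $\|a\|_n\mathcal A$,*
$$\frac1n\sum_{i=1}^n(a_i^2-h^2)^+\le\frac{3h}\kappa\|a\|_n^2\tag{3.2}$$
*and*
$$\frac2n\sum_{i=1}^nD_i(a_i)\ge(A-Ch)\|a\|_n^2.\tag{3.3}$$

### 3.4. New error bounds

**Theorem 3.1.** *Let Assumptions 3.1–3.4 hold. Fix $\gamma>0$ and let $\lambda\ge4\sqrt{(2+\gamma)B\log p/n}$ be nonrandom. With probability tending to one,*
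$$A_n\|X(\tilde\beta-\beta^0)\|_n^2+\lambda\|\tilde\beta-\beta^0\|_1\le\frac{4\lambda^2}{A_n}\,\frac{s_0}{\phi_0^2},$$
*where $A_n=A-Ch=(1-o(1))A$.*

This is the inequality of [13, Theorem 3.2], with the same leading constants. At the smallest permitted $\lambda$ it gives
$$\|\tilde\beta-\beta^0\|_1\le(16+o(1))\,s_*\sqrt{\frac{(2+\gamma)V\log p}n},$$
$$\|X(\tilde\beta-\beta^0)\|_n^2\le(64+o(1))\,\frac{(2+\gamma)Vs_*\log p}n.$$
No spread condition and no moment condition is imposed. In particular, the theorem covers Example 2.1 whenever $s_0=o(n/\log^4n)$.

**Remark 3.1.** The proof uses the Lipschitz property of $\psi'$ only to compare $\mathbb E\inf_{|u|\le h}\psi'(\epsilon_1+u)$ with $A$. The theorem therefore also holds for Huber's score, with some $A_n\to A$, when $F$ is fixed and has no atoms at the corners.

## 4. Reduction to the classical Lasso

Section 5.3 of [13] argues, under conditions on the selected support and on a remainder term, that the ratio governs the error itself as well as its bound. We prove a statement of this kind under Assumptions 3.1–3.4 alone.

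Compute $\tilde\beta$ with $\lambda=8\|\psi\|_\infty\sqrt{\log p/n}$. As with one-step estimators [3] and pseudo-data [19], put
$$\hat A=\frac1n\sum_{i=1}^n\psi'(Y_i-x_i^T\tilde\beta),\qquad\tilde Y=X\tilde\beta+\psi(Y-X\tilde\beta)/\hat A,$$
where $\psi$ acts coordinatewise. If $\hat A=0$, replace it by one. We compare $\tilde Y$ with the unobservable vector
$$Y^\circ=X\beta^0+\xi,\qquad\xi_i=\psi(\epsilon_i)/A,$$
whose errors are bounded and centred, with variance $V$.

**Theorem 4.1.** *Let Assumptions 3.1–3.4 hold, and put $N(\theta)=\|X\theta\|_n+\|\theta\|_1/\sqrt{s_*}$.*

*(a) We have*
$$\sup_{\theta\ne0}\frac{|\langle\tilde Y-Y^\circ,X\theta\rangle_n|}{N(\theta)}=o_{\mathbb P}(r).\tag{4.1}$$

*(b) Fix $\gamma>0$, and let $\lambda'$ be nonrandom with*
$$4\sqrt{(2+\gamma)V\log p/n}\le\lambda'\le C\sqrt{\log p/n}.$$
*Let $\hat\beta$ and $\beta^\circ$ minimize $\|y-Xb\|_n^2+\lambda'\|b\|_1$ for $y=\tilde Y$ and $y=Y^\circ$, respectively. Then $\|X(\hat\beta-\beta^\circ)\|_n=o_{\mathbb P}(r)$.*

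**Remark 4.1 (Unknown scale).** The score used for $\tilde Y$ need not be the one used for $\tilde\beta$. Hence (4.1) holds simultaneously for any fixed finite grid of scores $\sigma\psi(\cdot/\sigma)$. Their ratios are consistently estimated from the residuals of $\tilde\beta$, because $\psi^2$ and $\psi'$ are Lipschitz and $\|X(\tilde\beta-\beta^0)\|_n\to0$ in probability. The best scale in the grid can therefore be selected from the data.

## 5. Minimaxity and limits of the bounds

Fix $\delta\in(0,1/2]$, and let $\Phi$ denote the standard normal law. Huber's neighbourhood
$$\mathcal H_\delta=\{(1-\delta)\Phi+\delta H:\ H\text{ symmetric}\}$$
satisfies Assumption 3.2 with a common $\kappa$. Let $\rho_L$ be the Huber loss and $\psi_L=\rho_L'$, with $L$ chosen so that $f_\delta=(1-\delta)(2\pi)^{-1/2}e^{-\rho_L}$ is a density. By [14], the law $f_\delta$ belongs to $\mathcal H_\delta$, and the minimax ratio $V_\delta$ satisfies
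$$V_\delta=\frac1{\int\psi_L'f_\delta}=\frac{(1-\delta)\int\psi_L^2\,d\Phi+\delta L^2}{\big((1-\delta)\int\psi_L'\,d\Phi\big)^2}.\tag{5.1}$$
In this section, suprema are over $\|\beta^0\|_0\le s$ and $F\in\mathcal H_\delta$.

### 5.1. Exact minimax error

**Theorem 5.1.** *Suppose that $\max_{i,j}|X_{ij}|\le K$, $\|X^{(j)}\|_n\le1$ and $n,p\to\infty$. Suppose also that $1\le s\le p^{1-c}$ for some fixed $c>0$, that $K^2s\log p\log^3n=o(n)$, and that*
$$\iota:=\sup_{\|\theta\|_0\le2s,\ \|\theta\|_2=1}\big|\|X\theta\|_n^2-1\big|\to0.$$
*Put $R_n=2V_\delta\,s\log(p/s)/n$ and fix $\varepsilon>0$.*

*(a) Some estimator satisfies $\sup\mathbb P\big(\|\hat\beta-\beta^0\|_2^2>(1+\varepsilon)R_n\big)\to0$.*

*(b) Every estimator satisfies $\sup\mathbb P\big(\|\hat\beta-\beta^0\|_2^2>(1-\varepsilon)R_n\big)\to1$.*

For Gaussian designs and errors of variance $\sigma^2$, the corresponding value is $2\sigma^2s\log(p/s)/n$; see [12] and the references there. Contamination thus costs exactly Huber's factor $V_\delta$, on every design covered by the theorem. This includes the Hadamard design at sparsities where Example 2.1 gives unbounded error.

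### 5.2. The statistical limit

**Proposition 5.1.** *Let $X$ be the Hadamard design, and let $s\le n$ be a power of two with $s\ge2\log(2/\delta)\,n/\log n$. For every sequence $M_n$ and every estimator,*
$$\sup\mathbb P\big(\|X(\hat\beta-\beta^0)\|_n>M_n\big)\to1.$$

For this design, the limit of robust estimation therefore lies between $n/\log^4n$ and $n/\log n$.

### 5.3. The computational limit

In the bipartite planted clique problem, one observes an $n\times p$ binary matrix. Under the null hypothesis, its entries are independent fair bits. Under the alternative, a uniformly random $m\times s$ submatrix is then set to one. We use the following form of the conjecture of Brennan and Bresler [4].

**Conjecture 5.1.** *If $n$ and $p$ are polynomially related, $m=o(\sqrt n)$ and $s=o(\sqrt p)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

Algorithms may perform real arithmetic, evaluate elementary functions, and draw uniform and normal variables at unit cost.

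Fix $\zeta\in(1/2,1)$, and put $s=\lfloor n^\zeta\rfloor$ and $p=n^2$. Let $\mathcal X_n$ be the set of designs such that $\|X^{(j)}\|_n\le1$, $\max_{i,j}|X_{ij}|\le2\sqrt{\log n}$, and (2.1) holds with $\phi_0=1/15$ for every $S_0$ of size at most $s$.

**Theorem 5.2.** *Fix $0<c_0<\zeta-1/2$. Suppose that a polynomial-time estimator satisfies*
$$\sup_{X\in\mathcal X_n}\ \sup\ \mathbb P\big(\|X(\hat\beta-\beta^0)\|_n^2>n^{c_0}s/n\big)\le\alpha_n.$$
*Then, for some $\varepsilon>0$, a polynomial-time test solves the planted clique problem with $m=\lfloor n^{1/2-\varepsilon}\rfloor$, with both error probabilities at most $\alpha_n+o(1)$. In particular, under Conjecture 5.1, $\alpha_n$ cannot tend to zero.*

On the same class, Theorem 3.1 gives prediction error $O(s\log n/n)$. The classical Lasso attains that rate in polynomial time if the errors are Gaussian. The gap is thus caused by i.i.d. symmetric contamination alone. It opens at the exponent $1/2$, where the bounds of [13] stop.

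## 6. Discussion

For bounded fixed designs, the compatibility condition suffices for robust estimation up to nearly linear sparsity, and Huber's ratio remains the constant in the bounds. Under Conjecture 5.1, the square-root restriction is a computational threshold for the prediction bound.

Several questions remain. We have not determined the power of the logarithm in the statistical threshold. Theorem 5.2 concerns prediction, and its designs are not nearly isometric. It leaves open whether the estimation bound, or Theorem 5.1(a), can be attained in polynomial time beyond the square-root range. Finally, the exact constant for general correlated designs is not given by our results.

## Appendix A: Proofs and technical arguments: Section 3

### A.1. Proof of Lemma 3.1

Put $D=4K\sqrt{\bar s}$, so that $\|\alpha\|_\infty\le D$ on $\mathcal A$. Let $T=\mathcal A\times\mathcal A\times[0,D]$.

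**Lemma A.1.** *Let $G_1,\dots,G_n$ be independent centred random functions on $T$, with $G_i(0)=0$. Suppose that*
$$|G_i(t)-G_i(\tilde t)|\le c_i(t,\tilde t)\,\|t-\tilde t\|_\infty,$$
*where the $c_i$ are nonrandom and $n^{-1}\sum_ic_i(t,\tilde t)^2\le4$. Then $\mathbb E\sup_T|n^{-1}\sum_iG_i|\le C\sqrt\Lambda$.*

*Proof.* Every $\alpha\in\mathcal A$ is the mean of a random vector with values in $\{0\}\cup\{\pm4\sqrt{\bar s}X^{(j)}\}_{j\le p}$. Let $0<u\le D$ and $k>2(D/u)^2\log(2n)$. By Hoeffding's inequality, the average of $k$ independent copies is within $u$ of $\alpha$ in all $n$ coordinates with positive probability. There are at most $(2p+1)^k$ such averages. Hence $T$ has a $u$-net in $\|\cdot\|_\infty$, contained in $T$, whose log-cardinality is at most $C(D/u)^2\log p\log n$.

Let $Z=n^{-1}\sum_iG_i$. By Hoeffding's inequality, $Z(t)-Z(\tilde t)$ is sub-Gaussian with scale $2\|t-\tilde t\|_\infty/\sqrt n$. It is also bounded by $2\|t-\tilde t\|_\infty$.

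Chain from $0$ along nets of radii $2^{-l}D$, for $1\le l\le\lceil\frac12\log_2n\rceil$. The expected maximum of the links at each level is at most $CD\sqrt{\log p\log n/n}$. The final remainder is at most $2D/\sqrt n$. The sum is at most $C\sqrt\Lambda$. ∎

For Lemma 3.1 it suffices to take $\tau\le D$. Apply Lemma A.1 to $G_i(\alpha,\alpha',\tau)=w_i\min(\alpha_i^+,\tau)^2$, with $c_i=|\alpha_i|+|\tilde\alpha_i|$. ∎

### A.2. Proof of Lemma 3.2

By symmetry, we may write $\epsilon_i=z_i^0|\epsilon_i|$, where the $z_i^0$ are independent fair signs, independent of the $|\epsilon_i|$. Define
$$I_i=\mathbf 1\{|\epsilon_i|\le h,\ z_i^0=-1\},\qquad J_i=\mathbf 1\{|\epsilon_i|\le h,\ z_i^0=1\},\qquad\omega_i=\inf_{|u|\le h}\psi'(\epsilon_i+u).$$
For $h\le1$, both $I_i$ and $J_i$ have mean $q=F([-h,h])/2\ge\kappa h$. Also $\mathbb E\omega_i\ge A-Ch$.

Since $\sqrt\Lambda=\eta^2$, Lemma 3.1 and Markov's inequality give an event of probability at least $1-C\eta$ on which $\Pi(w)\le\eta/2$ for each of
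$$w=z^0,\qquad w=I-q,\qquad w=J-q,\qquad w=\omega-\mathbb E\omega.$$
We work on this event.

The set $\mathcal A$ is symmetric, and $u|u|=(u^+)^2-(u^-)^2$. Therefore
$$\sup_{\alpha\in\mathcal A}\Big|\frac1n\sum_iz_i^0\alpha_i|\alpha_i|\Big|\le\eta.\tag{A.1}$$
In particular, $\beta^0$ is balanced.

Let $b$ be as in the lemma, with signs $z_i$. Its residuals are $\epsilon_i+a_i$. By (3.1), (A.1) and homogeneity,
$$\frac1n\sum_i(z_i-z_i^0)\,a_i|a_i|\le2\eta\|a\|_n^2.$$
Each term on the left is nonnegative. Indeed, if $a_i\ne0$ and $z_i^0=\operatorname{sign}a_i$, then $z_i=z_i^0$. If $z_i^0=-\operatorname{sign}a_i$, the term is $0$ or $2a_i^2$, and it is $2a_i^2$ when $|a_i|>h\ge|\epsilon_i|$. Consequently,
$$\frac1n\sum_i\Big[I_i\big((a_i^+)^2-h^2\big)^++J_i\big((a_i^-)^2-h^2\big)^+\Big]\le\eta\|a\|_n^2.$$

For $u\ge0$ we have $(u^2-h^2)^+=u^2-\min(u,h)^2$. Replacing $I_i$ by $q$, or $J_i$ by $q$, therefore changes the left side by at most $\eta\|a\|_n^2$ each time. This gives
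$$\frac qn\sum_i(a_i^2-h^2)^+\le3\eta\|a\|_n^2.$$
Since $\eta=h^2$ and $q\ge\kappa h$, (3.2) follows.

The function $D_i$ is convex and is minimized at zero. Hence $2D_i(u)\ge\omega_i\min(|u|,h)^2$ for all $u$. Using the bound on $\Pi(\omega-\mathbb E\omega)$ and then (3.2),
$$\frac2n\sum_iD_i(a_i)\ge\frac{\mathbb E\omega_1}n\sum_i\min(|a_i|,h)^2-\eta\|a\|_n^2\ge\Big[\mathbb E\omega_1\Big(1-\frac{3h}\kappa\Big)-\eta\Big]\|a\|_n^2.$$
This proves (3.3). ∎

### A.3. Proof of Theorem 3.1

The variables $X_{ij}\psi(\epsilon_i)$ are centred and bounded by $CK$. Bernstein's inequality gives
$$\mathbb P\big(|\langle X^{(j)},\psi(\epsilon)\rangle_n|>u\big)\le2\exp\Big(-\frac{nu^2}{2B+CKu}\Big).\tag{A.2}$$
Since $K^2\log p/n\to0$, a union bound shows that, for every fixed $\gamma>0$,
$$\max_j|\langle X^{(j)},\psi(\epsilon)\rangle_n|\le\sqrt{(2+\gamma)B\log p/n}\tag{A.3}$$
with probability tending to one. The right side is at most $\lambda/4$. We work on this event and on that of Lemma 3.2.

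Put $\theta=\beta^0-\tilde\beta$ and $a=X\theta$. As $\beta^0$ is balanced, $Q(\tilde\beta)\le Q(\beta^0)$. Together with (A.3), this gives
$$\frac2n\sum_iD_i(a_i)+\frac\lambda2\|\theta_{S_0^c}\|_1\le\frac{3\lambda}2\|\theta_{S_0}\|_1.$$
Since $D_i\ge0$, the vector $\theta$ lies in the cone. Hence $\|\theta\|_1\le4\sqrt{s_*}\|a\|_n$, and so $a\in\|a\|_n\mathcal A$. Now (3.3) and (2.1) yield
$$2A_n\|a\|_n^2+\lambda\|\theta\|_1\le4\lambda\|\theta_{S_0}\|_1\le4\lambda\sqrt{s_*}\,\|a\|_n\le A_n\|a\|_n^2+\frac{4\lambda^2s_*}{A_n}.\qquad∎$$

## Appendix B: Proofs and technical arguments: Section 4

### B.1. Proof of Theorem 4.1(a)

Let $a=X(\beta^0-\tilde\beta)$. By Section A.3, with probability tending to one, $a$ satisfies (3.2) and lies in $r_1\mathcal A$, where $r_1=Cr$ is nonrandom. As $\psi'$ is Lipschitz and $r\to0$,
$$|\hat A-A|\le C\|a\|_n+O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(1).$$
Put $g_i(u)=\psi(\epsilon_i+u)-\psi(\epsilon_i)$, $\bar g(u)=\mathbb Eg_i(u)$ and $R=\tilde Y-Y^\circ$. Then
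$$\hat AR_i=\big[g_i(a_i)-\bar g(a_i)\big]+\big[\bar g(a_i)-Aa_i\big]+(A-\hat A)a_i+(1-\hat A/A)\psi(\epsilon_i).$$
We bound the inner product of each term with $X\theta$, uniformly over $N(\theta)\le1$. Any such $X\theta$ belongs to $\mathcal A$.

For the first term, apply Lemma A.1 to
$$G_i(\alpha,\alpha',\tau)=\alpha_i'\,\big[g_i(r_1\alpha_i)-\bar g(r_1\alpha_i)\big]/r_1.$$
The function $g_i-\bar g$ is 1-Lipschitz and vanishes at zero, so we may take $c_i=|\alpha_i'|+|\tilde\alpha_i|$. The contribution is $O_{\mathbb P}(r\sqrt\Lambda)$.

For the second term, $|\bar g(u)-Au|\le C\min(u^2,|u|)$. Treating $|u|\le2h$ and $|u|>2h$ separately gives
$$(\bar g(u)-Au)^2\le C\big[h^2u^2+(u^2-h^2)^+\big].$$
By (3.2) and the Cauchy–Schwarz inequality, the contribution is $O(r\sqrt h)$.

The third term contributes at most $|\hat A-A|\,r_1$. For the fourth, (A.3) gives
$$|\langle\psi(\epsilon),X\theta\rangle_n|\le C\sqrt{\log p/n}\,\|\theta\|_1\le Cr.$$
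All four contributions are $o_{\mathbb P}(r)$, and $\hat A$ is bounded away from zero with probability tending to one. ∎

### B.2. Proof of Theorem 4.1(b)

Use part (a), and (A.3) with $\gamma/2$ in place of $\gamma$. For some fixed $c>0$, with probability tending to one, every $\theta$ satisfies
$$2|\langle\xi,X\theta\rangle_n|+2|\langle R,X\theta\rangle_n|\le r\|X\theta\|_n+(\tfrac12-c)\lambda'\|\theta\|_1.$$
Let $\theta$ be either $\hat\beta-\beta^0$ or $\beta^\circ-\beta^0$. Comparing the objective at the minimizer and at $\beta^0$ gives
$$\|X\theta\|_n^2\le r\|X\theta\|_n+(\tfrac12-c)\lambda'\|\theta\|_1+\lambda'\big(\|\theta_{S_0}\|_1-\|\theta_{S_0^c}\|_1\big).$$

If $\theta$ lies in the cone, the right side is at most $(r+\frac32\lambda'\sqrt{s_*})\|X\theta\|_n$, and (2.1) gives $N(\theta)\le Cr$. Otherwise $\|\theta_{S_0}\|_1-\|\theta_{S_0^c}\|_1\le-\|\theta\|_1/2$. Then $\|X\theta\|_n^2+c\lambda'\|\theta\|_1\le r\|X\theta\|_n$, and again $N(\theta)\le Cr$.

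Hence $\Delta=\hat\beta-\beta^\circ$ satisfies $N(\Delta)\le Cr$. Subtracting the two optimality conditions and using the monotonicity of the subdifferential of $\|\cdot\|_1$, we obtain
$$\|X\Delta\|_n^2\le\langle R,X\Delta\rangle_n=o_{\mathbb P}(r^2).\qquad∎$$

## Appendix C: Proofs and technical arguments: Section 5

### C.1. Proof of Theorem 5.1

**Upper bound.** Fix a small $\gamma>0$. Let $\psi$ be the convolution of $\psi_L$ with a narrow centred uniform density. It satisfies Assumption 3.3 and $|\psi|\le L$. By (5.1), the width can be chosen so that $V\le\bar V:=(1+\gamma)V_\delta$ throughout $\mathcal H_\delta$.

Let $\hat\Sigma=X^TX/n$. Sorting the coordinates of $\theta$ into blocks of size $s$ writes it as a sum of $s$-sparse vectors whose Euclidean norms add up to at most $\|\theta\|_{(s)}:=\|\theta\|_2+\|\theta\|_1/\sqrt s$. Therefore
$$|u^T(\hat\Sigma-I)\theta|\le\iota\,\|u\|_{(s)}\|\theta\|_{(s)}.\tag{C.1}$$
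On the cone of any set of size $s$, this gives $\|X\theta\|_n^2\ge(1-25\iota)\|\theta\|_2^2$. So Assumptions 3.1 and 3.4 hold eventually, with $s_*=\bar s=2s$. By Section A.3, $\|\tilde\beta-\beta^0\|_{(s)}=O_{\mathbb P}(r)$.

Define $W=\tilde\beta+X^T(\tilde Y-X\tilde\beta)/n$. Then $W=\beta^0+Z+e$, where
$$Z=X^T\xi/n,\qquad e=X^TR/n+(I-\hat\Sigma)(\tilde\beta-\beta^0).$$
By (4.1) and (C.1), the $s$ largest entries of $e$ in absolute value have Euclidean norm $o_{\mathbb P}(r)$. All other entries are then $o_{\mathbb P}(r/\sqrt s)$, uniformly.

Put $\ell=\log(p/s)$ and $t=\sqrt{2\bar V\ell/n}$. Since $\ell\ge c\log p$, we have $r=O(t\sqrt s)$. Let $\hat\beta$ be $W$ soft-thresholded at $(1+2\gamma)t$. Then
$$|\hat\beta_j-\beta_j^0|\le\begin{cases}(1+2\gamma)t+|Z_j|+|e_j|,&j\in S_0,\\ \big(|Z_j|-(1+\gamma)t\big)^++\big(|e_j|-\gamma t\big)^+,&j\notin S_0.\end{cases}$$
The terms involving $e$ have total Euclidean norm $o_{\mathbb P}(t\sqrt s)$. Also $\mathbb E\|Z_{S_0}\|_2^2\le s\bar V/n=o(st^2)$.

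As $Kt\to0$, (A.2) gives $\mathbb P(|Z_j|>u)\le2e^{-\ell u/t}$ for all $u\ge(1+\gamma)t$, once $n$ is large. Integrating,
$$\sum_{j=1}^p\mathbb E\Big[\big((|Z_j|-(1+\gamma)t)^+\big)^2\Big]\le4pt^2\ell^{-2}(s/p)^{1+\gamma}=o(st^2).$$
Hence $\|\hat\beta-\beta^0\|_2\le(1+2\gamma+o_{\mathbb P}(1))\,t\sqrt s$. Taking $\gamma$ small proves (a).

**Lower bound.** We use the block prior familiar from Gaussian sparse estimation. Let the errors have density $f_\delta$. Form $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ coordinates. Independently in each block, give one uniformly chosen coordinate the value $v$, where $v^2=2(1-\gamma)V_\delta\log M/n$.

Fix a block, condition on the others, and subtract their contribution from $Y$. Let $P_j$ be the law when coordinate $j$ is chosen, and $P_0$ the law when the block is zero. Under $P_j$,
$$\log\frac{dP_j}{dP_0}=\sum_i\big[\rho_L(\epsilon_i+vX_{ij})-\rho_L(\epsilon_i)\big].$$
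By symmetry and unimodality, $\mathbb E\psi_L'(\epsilon_1+u)\le1/V_\delta$ for all $u$. So this sum has mean at most $nv^2/(2V_\delta)=(1-\gamma)\log M$. Its variance is at most $L^2nv^2=O(\log M)$.

Thus every data-dependent list $\mathcal L$ of at most $k$ coordinates, with $k$ fixed, satisfies
$$\frac1M\sum_jP_j(j\in\mathcal L)\le\max_jP_j\Big(\frac{dP_j}{dP_0}>M^{1-\gamma/2}\Big)+kM^{-\gamma/2}\to0.$$
Take $k=\lceil\gamma^{-2}\rceil+1$. Let $\mathcal L$ consist of the coordinates of the block with $|\hat\beta_j|>\gamma v$ if there are at most $k$ of them, and let it be empty otherwise. If $\mathcal L$ misses the chosen coordinate, the squared error in the block is at least $(1-\gamma)^2v^2$.

By Markov's inequality, this happens in a fraction $1-o_{\mathbb P}(1)$ of the blocks. Since $\log M\sim\ell$ and $\gamma$ is arbitrary, (b) follows. ∎

### C.2. Proof of Proposition 5.1

The $s$ columns indexed by a subgroup of size $s$ span the vectors that are constant on each of $s$ disjoint blocks of $n/s$ rows. Choose these constants independently and uniformly from $\{0,M\}$, and let
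$$F=(1-\delta)\mathcal N(0,1)+\tfrac\delta2\mathcal N(M,1)+\tfrac\delta2\mathcal N(-M,1).$$
Both $F$ and its shift by $M$ dominate $\frac\delta2\mathcal N(0,1)$. We may therefore generate the data so that each block is erased with probability $(\delta/2)^{n/s}\ge n^{-1/2}$, independently of the other blocks and of the constants. An erased block is drawn from a law that does not depend on its constant.

The number of erased blocks tends to infinity in probability. Given the data and the erased set, their constants are independent and uniform. With probability tending to one, the block average of $X\hat\beta$ therefore misses one of them by at least $M/2$. In that case $\|X(\hat\beta-\beta^0)\|_n\ge M/(2\sqrt s)$, and $M$ is arbitrary. ∎

### C.3. Proof of Theorem 5.2

Choose $\varepsilon>0$ with $3\varepsilon<\zeta-1/2-c_0$. Let $R\times S$ be the planted submatrix. We turn the binary matrix into a regression sample. Steps 1–3 describe the resulting laws under the alternative, given $S$. Under the null, the same statements hold with $\mathbf 1_S$ replaced by zero. "Noise" means an independent array of standard normal variables.

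Set
$$\mu=\frac1{2\log n},\qquad w=\frac{\sqrt2\,\mu m}{\sqrt n},\qquad v=\frac w{2\sqrt n},\qquad\tau=\mu vs,\qquad\nu=\frac1{1-v^2s}.$$
Note that $v^2s\to0$.

**Step 1: Gaussian entries.** We use rejection sampling and cloning as in [5, 17]. Put $q(z)=\min(1,\frac12e^{2\mu z-2\mu^2})$. For each entry, draw standard normal variables $z$ until one is accepted, stopping after $n$ attempts. Accept with probability $q(z)$ if the entry is one, and with probability $1-q(z)$ if it is zero.

The minimum in $q$ is active only for $z>\log2\cdot\log n$. So, up to $e^{-c\log^2n}$ in total variation, a one becomes $\mathcal N(2\mu,1)$ and a fair bit becomes $\mathcal N(0,1)$. Up to a total error $o(1)$, we obtain $2\mu\mathbf 1_R\mathbf 1_S^T$ plus noise.

Add and subtract the same fresh noise matrix, and divide by $\sqrt2$. This gives two matrices $G_1,G_2$ which, given $(R,S)$, are independent and equal to $\sqrt2\mu\mathbf 1_R\mathbf 1_S^T$ plus noise.

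**Step 2: The Gaussian part of the regression.** The vector $W=G_1^T\mathbf 1/\sqrt n$ has law $\mathcal N(w\mathbf 1_S,I_p)$. As $|R|=m$ is fixed, $W$ is independent of $(R,G_2)$ given $S$.

Draw $y\sim\mathcal N(0,\nu I_n)$ and put $u=y/\sqrt{2n}$. With probability tending to one, $\|u\|_2\le1$; otherwise we stop. With fresh noise $G_3$, define
$$U_1=uW^T+(I-uu^T)^{1/2}G_3.$$
Given $y$, the matrix $U_1$ equals $\sqrt2\,v\,y\mathbf 1_S^T$ plus noise.

**Step 3: Rare rows hidden among the outliers.** Put $\varrho=\delta/8$, $\pi_1=m/(n\log n)$ and $\pi=\varrho\pi_1/2$. Let $\sigma$ and $\omega$ be independent integer variables, with
$$\mathbb P(\sigma=1)=\mathbb P(\sigma=-1)=\pi/2,\qquad\mathbb P(\sigma=0)=1-\pi,\qquad\mathbb P(\omega=l)\propto\varrho^{|l|}\quad(l\in\mathbb Z).$$
Then $\mathbb P(\omega\ne0)\le\delta/4$. Neighbouring values of $\omega$ have probabilities within a factor $1/\varrho$. So, for every integer $k$,
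$$\mathbb P(\sigma=\pm1\mid\sigma+\omega=k)\le\frac\pi{2\varrho(1-\pi)}\le\frac{\pi_1}2.\tag{C.2}$$

Keep each row of $G_2$ with probability $1/\log n$, and replace the other rows by fresh noise. The set $R'$ of surviving planted rows is uniform given its size, which is $\m{Bin}(m,1/\log n)$. A $\mathrm{Bin}(k,q)$ law is within $q$ in total variation of the Poisson law with the same mean [1]. Hence, at a cost of $2/\log n$, we may assume that the rows belong to $R'$ independently with probability $\pi_1$.

Draw $k_1,\dots,k_n$ independently from the law of $\sigma+\omega$. Then draw independent $\chi_i\in\{-1,0,1\}$ with
$$\mathbb P(\chi_i=\pm1\mid k_i)=\mathbb P(\sigma=\pm1\mid\sigma+\omega=k_i)/\pi_1,$$
which is possible by (C.2). Multiply row $i$ by $\chi_i$ if $\chi_i\ne0$, and replace it by fresh noise otherwise. Call the result $U_2$.

Put $\sigma_i=\chi_i\mathbf 1\{i\in R'\}$ and $\omega_i=k_i-\sigma_i$. The pairs $(\sigma_i,\omega_i)$ are independent copies of $(\sigma,\omega)$, and row $i$ of $U_2$ is $\sqrt2\mu\sigma_i\mathbf 1_S^T$ plus noise. The reduction knows the $k_i$ but not the $\sigma_i$. It outputs
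$$X=\frac{U_1+U_2}{2\sqrt2},\qquad Y_i=y_i+\tau k_i.$$

**Step 4: The output follows the model.** Under the alternative,
$$2x_i=x_i^0+\mu\sigma_i\mathbf 1_S,\qquad x_i^0=vy_i\mathbf 1_S+g_i,$$
where the $g_i$ are noise. Define
$$e_i=y_i-v\mathbf 1_S^Tx_i^0=(1-v^2s)y_i-v\mathbf 1_S^Tg_i.$$
The pair $(e_i,x_i^0)$ is Gaussian, and
$$\operatorname{Var}(e_i)=(1-v^2s)^2\nu+v^2s=1,\qquad\operatorname{Cov}(e_i,x_i^0)=\big[(1-v^2s)\nu-1\big]v\mathbf 1_S=0.$$
With $\beta^0=2v\mathbf 1_S$ and $\tau=\mu vs$, we obtain
$$Y_i=x_i^T\beta^0+e_i+\tau\omega_i.$$
The errors $e_i+\tau\omega_i$ are i.i.d., symmetric and independent of $X$. Their law dominates $(1-\delta/4)\Phi$, so it lies in $\mathcal H_\delta$.

Under the null, $2X$ is noise and is independent of $Y$. The $Y_i$ are i.i.d. and symmetric, and their law dominates $(1-\pi)(1-\delta/4)\nu^{-1/2}\Phi$. For large $n$, this is the model with $\beta^0=0$ and $F\in\mathcal H_\delta$.

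**Step 5: The design lies in $\mathcal X_n$.** Gaussian tail bounds show that the conditions on entries and column norms hold with probability tending to one.

With probability tending to one, $n'\ge n/2$ rows have $\sigma_i=0$. Given the $\sigma_i$, the corresponding rows of $2X$ form a matrix $X'$ with i.i.d. $\mathcal N(0,\Sigma)$ rows, where $\Sigma=I+\nu v^2\mathbf 1_S\mathbf 1_S^T$. Under the null, take all rows and $\Sigma=I$. By [21, Theorem 1], with probability at least $1-Ce^{-cn'}$, every $\theta$ satisfies
$$\frac{\|X'\theta\|_2}{\sqrt{n'}}\ge\frac14\|\Sigma^{1/2}\theta\|_2-9\max_j\sqrt{\Sigma_{jj}}\,\sqrt{\frac{\log p}{n'}}\,\|\theta\|_1.$$
On the cone of any set of size at most $s$, we have $\|\theta\|_1\le4\sqrt s\|\theta\|_2$. As $s\log p=o(n)$, the right side is eventually at least $\|\theta\|_2/5$ there. Hence $\|X\theta\|_n\ge\|\theta\|_2/15$, which gives (2.1) with $\phi_0=1/15$.

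**Step 6: The test.** Under the alternative, $x_i^T\beta^0=\tau\sigma_i+v\mathbf 1_S^Tx_i^0$. The second term is symmetric and independent of the first. So the rows independently satisfy $|x_i^T\beta^0|\ge\tau$ with probability at least $\pi/2$. Since $n\pi\to\infty$, with probability tending to one,
$$\|X\beta^0\|_n^2\ge\frac{\pi\tau^2}4\ge\frac{c\,m^3s^2}{n^3\log^5n}\ge c\,\frac sn\,\frac{n^{\zeta-1/2-3\varepsilon}}{\log^5n}>\frac{4n^{c_0}s}n.$$

Run the estimator on $(X,Y)$, and declare a planted clique if $\|X\hat\beta\|_n^2>n^{c_0}s/n$. By Steps 4 and 5, its guarantee applies conditionally on $X$ and $S$ under both hypotheses, outside an event of probability $o(1)$. By the triangle inequality, each error probability of the test is at most $\alpha_n+o(1)$. All steps take polynomial time. Finally, $m=o(\sqrt n)$ and $s=o(\sqrt p)$, as Conjecture 5.1 requires. ∎
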